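\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Cw}{\mathcal{C}_{\mathrm{w}}}
\newcommand{\Cs}{\mathcal{C}_{\mathrm{s}}}
\newcommand{\CL}{\mathcal{C}[L_n]}
\newcommand{\RCH}{\mathcal{R}^{\mathrm{CH}}}
\newcommand{\RW}{\mathcal{R}^{\mathrm{W}}}
\newcommand{\Rm}{R_{\min}}

\begin{document}
\title{When Can a Message Replace Encoder Randomness? Individual Secrecy in Ordered Broadcast Channels With Complementary Receiver Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much encoder randomness individual secrecy requires in the two-receiver discrete memoryless broadcast channel with complementary receiver side information and a passive eavesdropper. We find the exact single-letter trade-off between the message rates and the randomness rate in three cases, with no assumption on receiver 1. If receiver 2 has the smaller rate and is more capable than the eavesdropper, its message can stand in for randomness, and a Carleial-Hellman scheme is optimal. If the eavesdropper is less noisy than receiver 2 by a constant factor, this substitution gains nothing, and a one-time pad with Wyner secrecy coding is optimal. If these two channels are equivalent and some eavesdropper output is possible under every input, the answer depends on the permitted leakage $L_n=o(n)$ at blocklength $n$. The first region applies if $L_n/\sqrt n\to\infty$, and the second applies otherwise. The main converse obtains its auxiliary random variable by running a Gibbs sampler on the eavesdropper's observation.
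\end{abstract}

\section{Introduction}

\subsection{Background}

Information theoretic secrecy is usually paid for with randomness. Shannon's one-time pad \cite{Shannon} consumes a shared key. The wiretap codes of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK} consume random bits generated at the transmitter. Carleial and Hellman \cite{CH} observed that this cost can disappear when several messages only have to be secret one at a time, because each message can then randomize the others.

All three techniques are available in the broadcast channel where each of two receivers already knows the other's message. Chen, Koyluoglu and Sezgin \cite{CKS} gave a layered individual secrecy scheme for this channel, with a Wyner random component in each of three satellite codewords. Tan, Ong and Asadi \cite{TOA} used Carleial-Hellman coding to remove the component in the common satellite codeword. The other two components remain, and so does the randomized map from codewords to channel inputs.

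This leads to a question about the channel itself. How much of the randomness can be removed by any code whatsoever, and what is achievable once all of it is gone? The difficulty is that a message used as a random component has two jobs. It must be long enough to saturate the eavesdropper, and short enough to be decoded by its own receiver.

\subsection{Contributions}

We add the entropy rate $\rho$ of the encoder's randomness to the message rates $(R_1,R_2)$, and define two single-letter regions. The Carleial-Hellman region $\RCH$ has a constraint $\rho+\min\{R_1,R_2\}\ge I(X;Z|U)$, where $X$ is the channel input, $Z$ is the eavesdropper's output and $U$ is the cloud center. In the Wyner region $\RW$, the corresponding constraint is $\rho\ge I(X;Z|U)$. For finite alphabets and an arbitrary channel to receiver 1, we prove the following.
\begin{itemize}
\item If receiver 2 is more capable than the eavesdropper, $\RCH$ gives the weak secrecy capacity region for $R_1\ge R_2$. It also gives the strong secrecy region there if the two channels are not equivalent (Theorem~\ref{thm:CH}).
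\item If the eavesdropper is less noisy than receiver 2 by a constant factor, $\RW$ is the entire capacity region under both secrecy criteria (Theorem~\ref{thm:W}).
\item If the two channels are equivalent and some eavesdropper output is possible under every input, the capacity region switches from $\RW$ to $\RCH$ exactly when the sublinear leakage budget outgrows $\sqrt n$ (Theorem~\ref{thm:tie}).
\end{itemize}
Capacity results for deterministic encoders and closed forms for erasure channels follow as corollaries.

The first result adapts the method of Watanabe and Oohama \cite{WO}. The other two need a different converse. We have to find a cloud center inside an arbitrary code, although the problem has no common message. Lemma~\ref{lem:gibbs} constructs one. We have not found these two converses in the literature even for unlimited randomness.

\subsection{Paper Organization}

Section II sets up the model, and Section III reviews the closest earlier results. Section IV states and proves our results. Section V discusses them and lists the cases left open.

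\section{System Model}

Random variables, realizations and alphabets are written in uppercase, lowercase and calligraphic letters, respectively. Alphabets are finite and $\log$ has base 2. We write $X_j^n=(X_j,\dots,X_n)$ and $X^n=X_1^n$, and $X_{\sim j}$ is $X^n$ with $X_j$ deleted. For receiver $i$, the first $j$ outputs are $Y_i^j$ and the $j$th output is $Y_{ij}$. Let $a^+=\max\{a,0\}$ and $\Rm=\min\{R_1,R_2\}$.

The memoryless channel $p(y_1,y_2,z|x)$ is used without feedback. Receiver $i$ observes $Y_i^n$, requests $M_i$ and knows $M_{3-i}$. The eavesdropper observes $Z^n$. The messages are independent and uniform, and we put $W=(M_1,M_2)$.

\textit{Definition 1:} A code of blocklength $n$ is specified by
\begin{itemize}
\item message sets $\mathcal M_1$ and $\mathcal M_2$;
\item a random variable $D$, independent of $W$ and known only to the transmitter;
\item a deterministic map $X^n=f(M_1,M_2,D)$; and
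\item decoders $\hat M_i=g_i(Y_i^n,M_{3-i})$, for $i\in\{1,2\}$.
\end{itemize}
The code is \emph{deterministic} if $D$ is constant. Its leakage is $\ell_n=\max_i I(M_i;Z^n)$. A sequence of codes has rates $(R_1,R_2,\rho)$ if, for $i\in\{1,2\}$,
\[
\tfrac1n\log|\mathcal M_i|\to R_i,\qquad \limsup_{n}\tfrac1n H(D)\le\rho,\qquad P\{\hat M_i\ne M_i\}\to0 .
\]

The weak secrecy capacity region $\Cw$ consists of the triples attained with $\ell_n=o(n)$. The strong secrecy capacity region $\Cs$ consists of those attained with $\ell_n\to0$. Both are closed, by a diagonal argument. A \emph{leakage budget} is a sequence with $1\le L_n=o(n)$, and $\CL$ consists of the triples attained with $\ell_n\le L_n$ for all large $n$. Thus $\Cs\subseteq\CL\subseteq\Cw$. These regions depend only on the three marginal channels.

\textit{Definition 2:} Let $Y$ and $Y'$ be outputs of two channels with input $X$. We say that $Y$ is
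\begin{itemize}
\item \emph{more capable} than $Y'$ if $I(X;Y)\ge I(X;Y')$ for all $p(x)$;
\item \emph{less noisy} than $Y'$ if $I(V;Y)\ge I(V;Y')$ for all $p(v,x)$;
\item \emph{strictly less noisy} than $Y'$ if there is $\delta\in(0,1)$ with $(1-\delta)I(V;Y)\ge I(V;Y')$ for all $p(v,x)$;
\item \emph{equivalent} to $Y'$ if $I(X;Y)=I(X;Y')$ for all $p(x)$.
\end{itemize}
Equivalent channels are less noisy than each other, because $I(V;Y)=I(X;Y)-I(X;Y|V)$. The strict order holds, for example, when $Y'$ is obtained from $Y$ through a channel with positive transition probabilities, since such a channel is a degraded erasure channel.

We will often use the Csisz\'ar-K\"orner identity \cite{CK}. If $(S,T)-X^n-(Y^n,Y'^n)$ is a Markov chain and $S_j=(S,Y^{j-1},Y'^{\,n}_{j+1})$, then
\begin{equation}\label{eq:CK}
I(T;Y^n|S)-I(T;Y'^n|S)=\sum_{j=1}^n\big[I(T;Y_j|S_j)-I(T;Y'_j|S_j)\big].
\end{equation}
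The right side is nonnegative if $Y$ is less noisy than $Y'$. For $T=X^n$, it is nonnegative if $Y$ is more capable than $Y'$. Hence both orders extend to blocks.

\section{Related Works}

Chen et al.\ \cite{CKS} found the individual secrecy capacity region with unlimited randomness when $Z$ is degraded with respect to both receivers, when both receivers are degraded with respect to $Z$, and when $Z$ is a function of $X$. For general channels, including those where the eavesdropper is stronger than just one receiver, they gave inner bounds. Mansour, Schaefer and Boche \cite{MSB} studied the cases where both receivers are more capable than the eavesdropper and where the eavesdropper is less noisy than both.

The scheme of Tan et al.\ \cite{TOA} has a one-time pad in its cloud center, Carleial-Hellman coding in a common satellite codeword, and Wyner coding in two private satellite codewords. To reach the $R_1$ axis, they also use a reduced scheme that keeps only the cloud center and one private codeword. Our region $\RW$ is the region of this reduced scheme, with its boundary included and its randomness counted. None of \cite{CKS,MSB,TOA} constrains the rate of the encoder's randomness.

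For one confidential message, such a constraint was studied by Bloch and Kliewer \cite{BK} and by Watanabe and Oohama \cite{WO}. The following result is the closest to ours.

\begin{theorem}[{\cite[Theorem 2]{WO}}]\label{thm:WO}
Suppose that a receiver $Y$ decodes a common, a private and a confidential message of rates $R_0$, $R_p$ and $R_s$, while $Z$ decodes the common message and must learn nothing about the confidential one. These rates are achievable with uniform randomness of rate $\rho$ if and only if, for some $U-V-X-(Y,Z)$,
\begin{gather*}
R_0\le\min\{I(U;Y),I(U;Z)\},\qquad R_s\le I(V;Y|U)-I(V;Z|U),\\
R_0+R_p+R_s\le I(V;Y|U)+\min\{I(U;Y),I(U;Z)\},\\
\rho\ge I(X;Z|V),\qquad \rho+R_p\ge I(X;Z|U).
\end{gather*}
The region is the same under weak and strong secrecy.
\end{theorem}

Here the private message counts towards the last constraint on every channel. It needs no protection, and it goes to the same receiver as the confidential message. In our model the randomizing message is itself secret and must be decoded over a third channel.

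\section{The Trade-Off Between Message Rates and Encoder Randomness}

\subsection{Two Regions and One Coding Scheme}

Let $\RCH$ be the set of $(R_1,R_2,\rho)\in\mathbb R_+^3$ such that, for some $p(u)p(v|u)p(x|v)$,
\begin{subequations}\label{eq:RCH}
\begin{align}
R_1&\le I(V;Y_1),\label{ch:a}\\
R_2&\le I(X;Y_2)-I(X;Z|V),\label{ch:b}\\
R_1-\Rm&\le I(V;Y_1|U)-I(V;Z|U),\label{ch:c}\\
R_2-\Rm&\le I(X;Y_2|U)-I(X;Z|U),\label{ch:d}\\
\rho&\ge I(X;Z|V),\label{ch:e}\\
\rho+\Rm&\ge I(X;Z|U).\label{ch:f}
\end{align}
\end{subequations}
Define $\RW$ in the same way by
\begin{subequations}\label{eq:RW}
\begin{align}
R_2&\le I(U;Y_2),\label{w:a}\\
0\le R_1-R_2&\le I(V;Y_1|U)-I(V;Z|U),\label{w:b}\\
R_1&\le I(V;Y_1)-I(V;Z|U),\label{w:c}\\
\rho&\ge I(X;Z|U).\label{w:d}
\end{align}
\end{subequations}
All the terms are determined by $p(x)$ and the five entropies $H(Y_1|U)$, $H(Y_2|U)$, $H(Z|U)$, $H(Y_1|V)$ and $H(Z|V)$. By the support lemma \cite[Appendix C]{EK}, these can be preserved with $|\mathcal U|\le|\mathcal X|+4$ and $|\mathcal V|\le(|\mathcal X|+4)(|\mathcal X|+1)$. By compactness, a converse therefore only has to establish the constraints up to $o(1)$.

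One code serves for both regions. It combines the message splitting of \cite{TOA} with the superposed random component that replaces channel prefixing in \cite{CE,WO}. We track its leakage when the constraints hold with equality.

\begin{lemma}\label{lem:code}
Fix $p(u)p(v|u)p(x|v)$ and nonnegative rates satisfying
\begin{subequations}\label{eq:code}
\begin{align}
R_a+R_{1c}+\rho_V&\le I(V;Y_1),\label{c:a}\\
R_{1c}+\rho_V&\le I(V;Y_1|U),\label{c:b}\\
R_a+R_{2c}+\rho_V+\rho_X&\le I(X;Y_2),\label{c:c}\\
R_{2c}+\rho_V+\rho_X&\le I(X;Y_2|U),\label{c:d}\\
\rho_X&\le I(X;Y_2|V),\label{c:e}\\
\min\{R_{1c},R_{2c}\}+\rho_V&\ge I(V;Z|U),\label{c:f}\\
\rho_X&\ge I(X;Z|V).\label{c:g}
\end{align}
\end{subequations}
Then $(R_a+R_{1c},R_a+R_{2c},\rho_V+\rho_X)$ lies in $\CL$ for every budget with $L_n/\sqrt n\to\infty$. It lies in $\Cs$ if \eqref{c:f} and \eqref{c:g} are strict. The codes are deterministic if $\rho_V=\rho_X=0$. The same conclusions hold if \eqref{c:c}--\eqref{c:e} are replaced by
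\begin{equation}\label{c:alt}
R_{2c}=0,\qquad R_a\le I(U;Y_2).
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:code}]
Choose $b_n$ with $b_n/\sqrt n\to\infty$ and $b_n=o(L_n)$. For the claim on $\Cs$, take $b_n=n^{2/3}$. An index of rate $r$ will be uniform on $\lceil2^{nr-b_n}\rceil$ values, so an index of rate zero is constant.

\emph{Encoding.} Let $M_i=(M_{ia},M_{ic})$ have rates $(R_a,R_{ic})$, and let $D=(D_V,D_X)$ have rates $(\rho_V,\rho_X)$. Let $K$ be the modular sum of $M_{1a}$ and $M_{2a}$. Draw a superposition codebook
\[
u^n(k),\qquad v^n(k,m_{1c},m_{2c},d_V),\qquad x^n(k,m_{1c},m_{2c},d_V,d_X)
\]
symbol by symbol from $p(u)$, $p(v|u)$ and $p(x|v)$. Transmit the indexed $x^n$.

\emph{Decoding.} Write $\imath$ for information density; for example, $\imath(v^n;y_1^n|u^n)=\sum_j\log[p(y_{1j}|v_j)/p(y_{1j}|u_j)]$. To each mutual information $I$ in \eqref{c:a}--\eqref{c:e} or \eqref{c:alt}, attach the test that its information density is at least $nI-b_n/2$. Receiver 1 seeks the unique $(k,m_{1c},d_V)$ that passes its two tests. Receiver 2 seeks the unique $(k,m_{2c},d_V,d_X)$ that passes its three tests, or just $k$ under \eqref{c:alt}. Each receiver then removes the pad using its side information.

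By Chebyshev's inequality, the true indices pass with probability tending to one. Group the wrong candidates by the first layer in which they are wrong, so that each group corresponds to one test. A wrong candidate passes that test with probability at most $2^{-nI+b_n/2}$. The group is empty if all rates in its constraint are zero, and otherwise has at most $(1+o(1))2^{nI-b_n}$ members. Hence the average error probabilities vanish.

\emph{Leakage.} We use a resolvability estimate, as in \cite[Lemma 14]{WO}. Let $N$ and $N'$ be the numbers of values of $(M_{2c},D_V)$ and $D_X$. These indices are uniform given $(M_1,K)$. Since $K$ is independent of $M_1$, every codebook satisfies
\[
I(M_1;Z^n)\le I(M_1;Z^n|K)\le\mathbb E\log\frac{P(Z^n|M_1,K)}{\prod_jp(Z_j|U_j)} .
\]
Average over the codebook, and apply Jensen's inequality to the codewords that were not sent. The result is at most
\[
\mathbb E\log(1+2^G+2^{G'})\le\mathbb E\log(1+2^G)+\mathbb E\log(1+2^{G'}),
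\]
where $G=\imath(V^n;Z^n|U^n)-\log N$ and $G'=\imath(X^n;Z^n|U^n)-\log NN'$. Both are sums of $n$ bounded i.i.d.\ terms, and both have mean at most $3b_n$ by \eqref{c:f} and \eqref{c:g}. Since $\log(1+2^G)\le1+G^+$, the bound is $O(b_n+\sqrt n)=o(L_n)$. If \eqref{c:f} and \eqref{c:g} are strict, both means are eventually below $-\eta n$ for some $\eta>0$, and the bound vanishes by Hoeffding's inequality.

The same argument applies to $M_2$. By Markov's inequality, some codebook keeps the total error probability and both leakages within four times their averages.
\end{IEEEproof}

All our converses start from three bounds. Every sequence of codes with rates $(R_1,R_2,\rho)$ and $\ell_n=o(n)$ satisfies
\begin{equation}\label{eq:basic}
nR_i\le I(W;Y_i^n)+o(n),\qquad I(W;Z^n)\le n\Rm+o(n),\qquad H(X^n|W)\le n\rho+o(n).
\end{equation}
The first follows from Fano's inequality, the second from $I(W;Z^n)\le I(M_i;Z^n)+H(M_{3-i})$, and the third from $H(X^n|W)\le H(D)$. If $Z$ is less noisy than $Y_2$, then $I(W;Y_2^n)\le I(W;Z^n)$, and so
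\begin{equation}\label{eq:order}
R_2\le R_1 .
\end{equation}

\subsection{Receiver 2 Stronger Than the Eavesdropper}

\begin{theorem}\label{thm:CH}
Suppose that $Y_2$ is more capable than $Z$.
\begin{enumerate}
\item $\RCH\subseteq\CL$ for every budget with $L_n/\sqrt n\to\infty$.
\item Every point of $\Cw$ with $R_1\ge R_2$ lies in $\RCH$.
\item If $Y_2$ is not equivalent to $Z$, every point of $\RCH$ with $R_1\ge R_2$ lies in $\Cs$.
\item If $Y_2$ is less noisy than $Z$ and $Y_1$ is a degraded version of $Y_2$, then $\Cw=\RCH$.
\end{enumerate}
\end{theorem}

\textit{Remark:} If both receivers are more capable than $Z$, parts 1 and 2 and their mirror images determine all of $\Cw$. Part 4 determines it for arbitrary $Y_1$ and $Z$ when $Y_2=X$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:CH}]
\emph{Part 1.} Given a point satisfying \eqref{eq:RCH}, put $a=I(V;Z|U)$ and
\begin{equation}\label{eq:split}
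R_a=(\Rm-a)^+,\quad R_{ic}=R_i-R_a,\quad\rho_V=(a-\Rm)^+,\quad\rho_X=I(X;Z|V).
\end{equation}
Then $R_{ic}+\rho_V=R_i-\Rm+a$ and $a+\rho_X=I(X;Z|U)$. Thus \eqref{c:f} and \eqref{c:g} hold, and \eqref{c:b} and \eqref{c:d} coincide with \eqref{ch:c} and \eqref{ch:d}. The hypothesis gives \eqref{c:e}. If $\rho_V=0$, then \eqref{c:a} and \eqref{c:c} coincide with \eqref{ch:a} and \eqref{ch:b}. Otherwise $R_a=0$, and they follow from \eqref{c:b} and \eqref{c:d}. Finally, $\rho_V+\rho_X\le\rho$ by \eqref{ch:e} and \eqref{ch:f}. Lemma~\ref{lem:code} applies.

\emph{Part 2.} Put $U_j=(Y_1^{j-1},Z_{j+1}^n)$ and $V_j=(W,U_j)$. Let $Q$ be an independent uniform time index, and set $U=(Q,U_Q)$, $V=(Q,V_Q)$ and $X=X_Q$. Since conditioning reduces entropy,
\begin{align}
nI(X;Z|V)&\le I(X^n;Z^n|W)\le H(X^n|W),\label{eq:xzv}\\
nI(X;Z|U)&\le I(X^n;Z^n)\le I(W;Z^n)+H(X^n|W).\nonumber
\end{align}
With \eqref{eq:basic}, these give \eqref{ch:e} and \eqref{ch:f} up to $o(1)$. Next, $I(W;Y_1^n)\le nI(V;Y_1)$, and by \eqref{eq:CK},
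\[
I(W;Y_1^n)-I(W;Z^n)=n[I(V;Y_1|U)-I(V;Z|U)].
\]
These give \eqref{ch:a} and \eqref{ch:c}. Because $Y_2$ is more capable than $Z$,
\[
I(W;Y_2^n)=I(X^n;Y_2^n)-I(X^n;Y_2^n|W)\le nI(X;Y_2)-I(X^n;Z^n|W),
\]
which gives \eqref{ch:b} by \eqref{eq:xzv}. None of these steps used $R_1\ge R_2$. When $R_1\ge R_2$, the left side of \eqref{ch:d} is zero and its right side is nonnegative.

\emph{Part 3.} If $R_1=R_2$, the common rate is at most $\min_iI(X;Y_i)$. Use the code of Lemma~\ref{lem:code} with $U=V=X$, $R_a=R_1$ and all other rates zero. This sends only the pad $K$, so it is deterministic and has zero leakage.

Now let $R_1>R_2$. Choose $p^*(x)$ with $\gamma=I^*(X;Y_2)-I^*(X;Z)>0$. With probability $\bar\lambda=1-\lambda$, use the original $(U,V,X)$. With probability $\lambda\in(0,1)$, let $U$ and $V$ be constant and draw $X$ from $p^*$. Include the choice in both $U$ and $V$. The conditional informations in \eqref{eq:code} become averages over the two choices, and the unconditional ones are at least these averages. Replace the rates \eqref{eq:split} by
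\begin{gather*}
R_a'=\bar\lambda R_a,\qquad R_{1c}'=\bar\lambda R_{1c}-\eta,\qquad R_{2c}'=\bar\lambda R_{2c},\\
\rho_V'=\bar\lambda\rho_V+\eta,\qquad\rho_X'=\bar\lambda\rho_X+\lambda I^*(X;Z)+\eta,
\end{gather*}
where $0<\eta\le\min\{\lambda\gamma/2,\bar\lambda(R_1-R_2)\}$. Then \eqref{eq:code} holds, with \eqref{c:f} and \eqref{c:g} strict. Let $\lambda\to0$ and use that $\Cs$ is closed.

\emph{Part 4.} Only \eqref{ch:d} remains to be proved. We may assume that $Y_1$ is generated from $Y_2$ with independent noise. Then, with $T_j=Y_2^{j-1}$,
\begin{align*}
n(R_2-\Rm)-o(n)&\le I(W;Y_2^n)-I(W;Z^n)\\
&\overset{\text{(a)}}{\le}I(X^n;Y_2^n)-I(X^n;Z^n)\\
&\overset{\text{(b)}}{=}\sum_j[I(X_j;Y_{2j}|U_j,T_j)-I(X_j;Z_j|U_j,T_j)]\\
&\overset{\text{(c)}}{\le}n[I(X;Y_2|U)-I(X;Z|U)].
\end{align*}
Here (a) uses $I(X^n;Y_2^n|W)\ge I(X^n;Z^n|W)$. Step (b) is \eqref{eq:CK}, since conditioning on $Y_1^{j-1}$ changes nothing once $T_j$ is given. Step (c) uses $I(T_j;Y_{2j}|U_j)\ge I(T_j;Z_j|U_j)$.
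\end{IEEEproof}

\subsection{Eavesdropper Stronger Than Receiver 2}

For $t\in[0,1]$, let $A^n$ be obtained from $Z^n$ by erasing each symbol independently with probability $t$. For a function $T$ of the messages, define
\[
J_T(t)=\sum_{j=1}^nI(T;Z_j|A_{\sim j}).
\]
If coordinate $j$ has its own erasure probability $t_j$, then $I(T;A^n)=I(T;A_{\sim j})+(1-t_j)I(T;Z_j|A_{\sim j})$. Summing the partial derivatives gives
\begin{equation}\label{eq:area}
\frac{d}{dt}I(T;A^n)=-J_T(t),
\end{equation}
the identity behind the area theorem for erasure channels \cite{AKB}. Let $q=|\mathcal Z|+1$ and $\phi(\theta)=h(\min\{\theta,\frac12\})+\theta\log q$, where $h$ is the binary entropy function. The function $\phi$ is continuous, increasing and concave, with $\phi(0)=0$.

The next lemma supplies the missing cloud center. If single output symbols say little about $W$ given the rest, the transmitter can generate a variable $S$ that already contains almost everything the eavesdropper will learn about $W$, and no more information about $W$ than that.

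\begin{lemma}\label{lem:gibbs}
For every code, every $t\in[0,1]$ and every integer $\nu\ge1$, there is a finite random variable $S$ with $(S,W)-X^n-(Y_1^n,Y_2^n,Z^n)$ such that
\begin{align}
I(W;S)&\le I(W;Z^n),\label{eq:S1}\\
I(W;Z^n|S)&\le\nu J_W(t)+n\,\phi\Big(t+\sqrt{\tfrac{\ln q}{2\nu}}\Big).\label{eq:S2}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gibbs}]
Run the Gibbs sampler for $p(a^n|W)$, starting from $B^{(0)}=A^n$. At step $r$, choose a coordinate $\sigma_r$ uniformly. If $\sigma_r=j$, obtain $B^{(r)}$ from $B^{(r-1)}$ by redrawing coordinate $j$ from $p(a_j|B^{(r-1)}_{\sim j},W)$. Each step uses fresh randomness. Given $W$, the chain is stationary and reversible, so
\begin{equation}\label{eq:rev}
(W,B^{(0)},B^{(r)})\text{ and }(W,B^{(r)},B^{(0)})\text{ have the same law.}
\end{equation}

\emph{Step 1: The sampler loses little about $W$.} Let $F_r$ consist of all states and chosen coordinates before step $r$. Given $\sigma_r=j$, the pair $(W,B^{(r)})$ has the law of $(W,A^n)$, and $F_r$ determines $B^{(r)}_{\sim j}$. Therefore
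\begin{align*}
I(W;\sigma_r,B^{(r)}|F_r)&=\frac1n\sum_j\big[H(B_j^{(r)}|F_r,\sigma_r=j)-H(A_j|A_{\sim j},W)\big]\\
&\le\frac1n\sum_jI(W;A_j|A_{\sim j})\le\frac{J_W(t)}n .
\end{align*}
The chain rule and \eqref{eq:rev} now give, for $r\le\nu n$,
\begin{equation}\label{eq:keep}
I(W;A^n|B^{(r)})=I(W;B^{(r)}|B^{(0)})\le\nu J_W(t).
\end{equation}

\emph{Step 2: Choosing the number of steps.} Define
\[
\mu(r)=I(B^{(0)};B^{(r)}|W),\qquad d(r)=\sum_jI(B^{(0)};B_j^{(r)}|B^{(r)}_{\sim j},W).
\]
A redrawn symbol depends only on $W$, the other symbols and fresh randomness. Hence
\[
\mu(r+1)\le I(B^{(0)};B^{(r+1)},\sigma_{r+1}|W)=\frac1n\sum_jI(B^{(0)};B^{(r)}_{\sim j}|W)=\mu(r)-\frac{d(r)}n .
\]
Since $0\le\mu\le n\log q$, some $r<\nu n$ has $d(r)\le(n\log q)/\nu$. Fix this $r$ and put $S=B^{(r)}$. Then $I(W;S)=I(W;A^n)$, which gives \eqref{eq:S1}.

\emph{Step 3: $S$ is nearly independent of the channel noise.} We have
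\begin{align}
I(S;A^n|W,X^n)&\overset{\text{(a)}}{\le}\sum_jI(S;A_j|A_{\sim j},W,X^n)\nonumber\\
&\overset{\text{(b)}}{=}\sum_j[H(S|A_{\sim j},W,X^n)-H(S|A^n,W)]\nonumber\\
&\le\sum_jI(S;A_j|A_{\sim j},W)\overset{\text{(c)}}{=}d(r)\le\frac{n\log q}{\nu}.\label{eq:forget}
\end{align}
Here (a) holds because the $A_j$ are independent given $(W,X^n)$, (b) uses $S-(W,A^n)-X^n$, and (c) uses \eqref{eq:rev}.

\emph{Step 4: Making the independence exact.} Marton's inequality \cite{Marton} states that any law $P$ on $n$ coordinates can be coupled with any product law $P'$ so that the expected Hamming distance is at most $\sqrt{(n/2)D_{\mathrm{KL}}(P\|P')}$, with the divergence in nats. Apply it, for each value of $(S,W,X^n)$, to the conditional law of $A^n$ and the product law $p(a^n|x^n)$. By \eqref{eq:forget} and Jensen's inequality, we obtain $\hat A^n$ with conditional law $p(a^n|x^n)$ given $(S,W,X^n)$, at expected distance at most $n\sqrt{\ln q/(2\nu)}$ from $A^n$.

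Fill each erased position $j$ of $\hat A^n$ with a fresh sample from $p(z|X_j)$. The result $\hat Z^n$ has conditional law $p(z^n|x^n)$ given $(S,W,X^n)$. Its expected distance from $A^n$ is at most $n\theta$, where $\theta=t+\sqrt{\ln q/(2\nu)}$. Fano's inequality for each symbol and the concavity of $\phi$ give $H(\hat Z^n|A^n)\le n\phi(\theta)$. With \eqref{eq:keep},
\[
I(W;\hat Z^n|S)\le I(W;A^n|S)+H(\hat Z^n|A^n)\le\nu J_W(t)+n\phi(\theta).
\]
Finally, keep only the joint law of $(S,W,X^n)$ and pass $X^n$ through the channel with fresh noise. The required Markov chain holds, and $(S,W,Z^n)$ has the law of $(S,W,\hat Z^n)$. This proves \eqref{eq:S2}.
\end{IEEEproof}

\begin{lemma}\label{lem:conv}
Let $Z$ be less noisy than $Y_2$, and consider codes with rates $(R_1,R_2,\rho)$ and $\ell_n=o(n)$. Suppose that, along infinitely many blocklengths, there are $t_n\to0$ with $J_W(t_n)=o(n)$. Then $(R_1,R_2,\rho)\in\RW$.
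\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:conv}]
Work along these blocklengths. Apply Lemma~\ref{lem:gibbs} with $\nu\to\infty$ so slowly that $\nu J_W(t_n)=o(n)$. Together with \eqref{eq:basic}, this gives
\begin{equation}\label{eq:S}
I(W;S)\le nR_2+o(n),\qquad I(W;Z^n|S)=o(n).
\end{equation}
Put $U_j=(S,Y_1^{j-1},Z_{j+1}^n)$ and $V_j=(W,U_j)$, and form $(U,V,X)$ with a uniform time index as before. Write $\Delta=I(V;Y_1|U)-I(V;Z|U)$. By \eqref{eq:CK} and \eqref{eq:S},
\[
I(W;Y_1^n|S)=n\Delta+o(n).
\]
We bound $I(W;Y_1^n)$ in two ways:
\begin{align*}
I(W;Y_1^n)&\le I(W;S)+I(W;Y_1^n|S)\le nR_2+n\Delta+o(n),\\
I(W;Y_1^n)&\le I(S;Y_1^n)+I(W;Y_1^n|S)\le nI(U;Y_1)+n\Delta+o(n).
\end{align*}
With \eqref{eq:basic} and \eqref{eq:order}, these give \eqref{w:b} and \eqref{w:c} up to $o(1)$.

For receiver 2, the less noisy order gives $I(W;Y_2^n|S)\le I(W;Z^n|S)=o(n)$. Hence
\[
nR_2-o(n)\le I(S;Y_2^n)\le\sum_jI(S,Y_{2,j+1}^n;Y_{2j})\overset{\text{(a)}}{\le}\sum_jI(S,Z_{j+1}^n;Y_{2j})\le nI(U;Y_2),
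\]
which gives \eqref{w:a}. Step (a) is the substitution of Nair and Wang \cite{NW}. It follows from \eqref{eq:CK} on coordinates $j+1,\dots,n$ with $T=Y_{2j}$. Lastly,
\[
nI(X;Z|U)\le I(X^n;Z^n|S)\le I(W;Z^n|S)+H(X^n|W)\le n\rho+o(n),
\]
which gives \eqref{w:d}.
\end{IEEEproof}

\begin{theorem}\label{thm:W}
Every channel satisfies $\RW\subseteq\Cs$. If $Z$ is strictly less noisy than $Y_2$, then $\Cs=\Cw=\RW$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:W}]
Take a point satisfying \eqref{eq:RW}. If $R_1=R_2$, the common rate is at most $\min_iI(X;Y_i)$, and the pad alone suffices. Otherwise, apply Lemma~\ref{lem:code} under \eqref{c:alt} with
\[
R_a=R_2,\quad R_{1c}=R_1-R_2-\eta,\quad\rho_V=I(V;Z|U)+\eta,\quad\rho_X=I(X;Z|V)+\eta,
\]
and let $\eta\downarrow0$. This shows $\RW\subseteq\Cs$.

For the converse, let $\delta$ be as in Definition 2. At $t=\delta$, the erased output $A$ is still less noisy than $Y_2$, because $I(V;A)=(1-\delta)I(V;Z)$. By \eqref{eq:area} and \eqref{eq:basic},
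\[
\int_0^\delta J_W(t)\,dt\le I(W;Z^n)-I(W;Y_2^n)\le n\gamma_n
\]
for some positive $\gamma_n\to0$. As $J_W\ge0$, for large $n$ there is $t_n\le\sqrt{\gamma_n}$ with $J_W(t_n)\le n\sqrt{\gamma_n}$. Lemma~\ref{lem:conv} gives $\Cw\subseteq\RW$.
\end{IEEEproof}

\subsection{Eavesdropper Equivalent to Receiver 2}

On the boundary between the two preceding cases, the leakage budget decides which region applies.

\begin{theorem}\label{thm:tie}
Suppose that $Y_2$ is equivalent to $Z$, and that some $z_0\in\mathcal Z$ has $\beta\triangleq\min_xp(z_0|x)>0$. Then, for every leakage budget,
\[
\CL=\begin{cases}\RCH&\text{if }L_n/\sqrt n\to\infty,\\ \RW&\text{otherwise.}\end{cases}
\]
The second case remains true if equivalence is weakened to $Z$ being less noisy than $Y_2$.
\end{theorem}

\textit{Remark:} The assumption on $z_0$ cannot simply be dropped. Let $\mathcal X=\mathbb Z_4$, $Y_1=X$ and $Y_2=Z=X+N$, with $N$ uniform on $\{0,1\}$. For bits $M_{1a},M_{1c},M_2$, send $X=2(M_{1a}\oplus M_2)+M_{1c}$. This attains $(2,1,0)$ with no error and no leakage. In $\RW$, however, $\rho=0$ makes $X$ a function of $U$ and forces $R_1=R_2$.

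\begin{IEEEproof}[Proof of Theorem~\ref{thm:tie}]
The first case follows from \eqref{eq:order} and parts 1 and 2 of Theorem~\ref{thm:CH}. In the second case, Theorem~\ref{thm:W} gives achievability. For the converse, assume only that $Z$ is less noisy than $Y_2$, and pass to blocklengths along which $L_n=O(\sqrt n)$. We verify the hypothesis of Lemma~\ref{lem:conv}. Put
\[
\epsilon_n=\max\{P\{\hat M_2\ne M_2\},1/n\},\qquad\tau_n=\sqrt{\frac{\beta\ln(1/\epsilon_n)}{2n}} .
\]
Then $\tau_n\to0$ and $\tau_n\sqrt n\to\infty$. By \eqref{eq:area}, $\int_0^{\tau_n}J_{M_1}(t)\,dt\le I(M_1;Z^n)\le L_n$. Hence there is $t_n\le\tau_n$ with
\begin{equation}\label{eq:J1}
J_{M_1}(t_n)\le L_n/\tau_n=o(n).
\end{equation}
It remains to bound $J_W(t_n)-J_{M_1}(t_n)=\sum_jI(M_2;Z_j|M_1,A_{\sim j})$.

\emph{Step 1: $M_2$ is decodable from $(M_1,Z^n)$.} We use the $\chi^2$ form of the less noisy order \cite{MP}, and recall its derivation. Fix $m_1$. Let $P_m$ be the law of $X^n$ given $W=(m_1,m)$, and let $\bar P$ be the average over $m$. Let $\chi^2_Z(m)$ be the $\chi^2$-divergence of the law of $Z^n$ under $P_m$ from its law under $\bar P$, and define $\chi^2_{Y_2}(m)$ likewise. For small $\lambda$, let a fair bit $T$ select one of the input laws $\bar P\pm\lambda(P_m-\bar P)$. Then
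\[
I(T;Z^n)=\tfrac12\lambda^2\chi_Z^2(m)\log e+o(\lambda^2)\qquad(\lambda\to0),
\]
and similarly for $Y_2^n$. Since $I(T;Z^n)\ge I(T;Y_2^n)$, we get $\chi^2_Z(m)\ge\chi^2_{Y_2}(m)$. Given $M_1=m_1$, we also have $\mathbb E\sum_mp(m|m_1,Z^n)^2=|\mathcal M_2|^{-2}\sum_m(1+\chi_Z^2(m))$, and likewise for $Y_2^n$. Averaging over $M_1$,
\[
\mathbb E\max_mp(m|M_1,Z^n)\ge\mathbb E\sum_mp(m|M_1,Z^n)^2\ge\mathbb E\sum_mp(m|M_1,Y_2^n)^2\ge(1-\epsilon_n)^2 .
\]
Thus some decoder $g(M_1,Z^n)$ finds $M_2$ with error probability at most $2\epsilon_n$.

\emph{Step 2: This decoder tolerates the erasures.} Fix $j$. Form $\tilde Z^n$ from $A_{\sim j}$ by writing $z_0$ in position $j$ and in every erased position. Given $(W,X^n)$, both $\tilde Z^n$ and $Z^n$ have independent coordinates. Consider the likelihood ratio of the first law to the second. Its second moment under the second law is at most $1/\beta$ in position $j$. In each position $l\ne j$ it equals
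\[
1+t_n^2\Big(\frac1{p(z_0|X_l)}-1\Big)\le e^{\tau_n^2/\beta}.
\]
The Cauchy-Schwarz inequality gives
\[
P\{g(M_1,\tilde Z^n)\ne M_2\}\le\sqrt{2\epsilon_n\beta^{-1}e^{n\tau_n^2/\beta}}=\sqrt{2/\beta}\;\epsilon_n^{1/4}\triangleq\epsilon_n' .
\]

\emph{Step 3: Conclusion.} Let $E$ indicate this error. It is a function of $(W,A_{\sim j})$, and on $E=0$ the message $M_2$ is a function of $(M_1,A_{\sim j})$. Therefore
\[
I(M_2;Z_j|M_1,A_{\sim j})\le H(E)+P\{E=1\}\log|\mathcal Z|\le\phi(\epsilon_n').
\]
With \eqref{eq:J1}, we obtain $J_W(t_n)\le o(n)+n\phi(\epsilon_n')=o(n)$. Lemma~\ref{lem:conv} completes the proof.
\end{IEEEproof}

\subsection{Deterministic Encoders and Erasure Channels}

The code definition in \cite{TOA} gives the encoder no random input. The following corollary describes what such encoders can achieve.

\begin{corollary}\label{cor:det}
Consider deterministic codes under weak secrecy.
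\begin{enumerate}
\item Let $Y_2$ be more capable than $Z$. A pair with $R_1\ge R_2$ is achievable if and only if, for some $p(u,x)$,
\[
R_1\le I(X;Y_1),\qquad I(X;Z|U)\le R_2\le I(X;Y_2),\qquad R_1-R_2\le I(X;Y_1|U)-I(X;Z|U).
\]
\item Let $Z$ be strictly less noisy than $Y_2$, and suppose that distinct inputs give distinct laws of $Z$. A pair is achievable if and only if $R_1=R_2\le\max_{p(x)}\min_iI(X;Y_i)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:det}]
In \eqref{eq:RCH}, $\rho=0$ gives $I(X;Z|V)=0$, so $I(V;Z|U)=I(X;Z|U)$. Replacing $V$ by $X$ then only relaxes the constraints. Conversely, the stated conditions give $\rho_V=\rho_X=0$ in \eqref{eq:split} with $V=X$. This proves part 1.

In \eqref{eq:RW}, $\rho=0$ gives $I(X;Z|U)=0$. As the output laws are distinct, $X$ is a function of $U$. Then \eqref{w:b} gives $R_1=R_2$, and \eqref{w:a} and \eqref{w:c} give the upper bound. The pad alone achieves these pairs.
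\end{IEEEproof}

\begin{corollary}\label{cor:bec}
Let $Y_1,Y_2,Z$ be outputs of binary erasure channels with capacities $c_1,c_2,c_z$, where $c_1>c_z>0$ and $c_2>0$. For $(R_1,R_2,\rho)\in\mathbb R_+^3$ with $R_1\ge R_2$, put $\alpha=(R_1-R_2)/(c_1-c_z)$. Under weak or strong secrecy, the triple is achievable if and only if
\begin{align}
&R_1\le c_1,\quad R_2\le c_2,\quad\alpha\le1,\quad\rho\ge\alpha c_z-R_2&&\text{when }c_2>c_z,\label{bec1}\\
&\alpha+R_2/c_2\le1,\quad\rho\ge\alpha c_z&&\text{when }c_2<c_z.\label{bec2}
\end{align}
When $c_2=c_z$, membership in $\CL$ is given by the inequalities in \eqref{bec1} if $L_n/\sqrt n\to\infty$, and by those in \eqref{bec2} otherwise.
\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:bec}]
Theorems~\ref{thm:CH}--\ref{thm:tie} apply, with the erasure symbol as $z_0$, so we only evaluate the regions. We have
\[
I(V;Y_1|U)-I(V;Z|U)=(c_1-c_z)I(V;X|U),
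\]
so both regions require $H(X|U)\ge\alpha$. Also, $I(X;Z|U)=c_zH(X|U)$ and $I(U;Y_2)\le c_2(1-H(X|U))$. These relations give necessity. For sufficiency, take $V=X$ uniform, and let $U$ be $X$ erased with probability $\alpha$. All constraints are then immediate except \eqref{w:c}, which follows from $R_2\le c_2(1-\alpha)\le c_1(1-\alpha)$.
\end{IEEEproof}

\section{Discussions and Conclusion}

In the cases treated here, whether a message can replace encoder randomness depends on how its own receiver compares with the eavesdropper. A more capable receiver can decode an index that saturates the eavesdropper. Its message then counts bit for bit in \eqref{ch:f}, and only the prefixing cost \eqref{ch:e} cannot be replaced. When the eavesdropper is strictly less noisy than receiver 2, the reduced scheme of \cite{TOA}, with prefixing done by superposition, is optimal. The private Wyner component that \cite{TOA} retains is then essential. Under the hypotheses of Corollary~\ref{cor:det}, part 2, removing all randomness collapses the region to a line segment, even if receiver 1 has a noiseless channel.

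The change between these behaviours is abrupt. In Corollary~\ref{cor:bec}, take $c_1=1$, $c_z=\frac12$ and $(R_1,R_2)=(\frac25,\frac15)$. The least randomness rate is $0$ for $c_2>\frac12$ and $\frac15$ for $\frac13\le c_2<\frac12$. At $c_2=\frac12$, it is $0$ with a leakage budget of $\sqrt n\log n$ bits and $\frac15$ with any fixed multiple of $\sqrt n$. No such dependence on the budget occurs in Theorem~\ref{thm:WO}.

We have not characterized the trade-off for every channel. Apart from the cases covered by part 4 of Theorem~\ref{thm:CH} and by exchanging the receivers, it remains open when the lower-rate receiver and the eavesdropper are incomparable. With the same exceptions, it is open under weak secrecy when the eavesdropper is less noisy than that receiver but neither strictly so nor equivalent to it. Lemma~\ref{lem:gibbs} assumes no channel ordering, so it may be useful in these cases as well.

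\end{document}
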